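\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE\bfseries Universality of the tracking problem for a\\[1mm] Vlasov-Poisson plasma with one fixed magnetic field coil}\\[5mm]
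Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Knopf and Weber studied how to steer a three dimensional Vlasov-Poisson plasma towards a desired distribution function by the currents in fixed field coils. We determine which cost functionals occur in this problem if there is one coil, of arbitrary shape. For nonnegative data of unit $L^2$-norm, a functional of the current is a uniform limit of tracking terms if and only if it is weakly continuous with values in $[0,1]$. This holds for every final time and every box constraint. The proof constructs a plasma of thin layers whose self-consistent field evaluates a neural network. If the box contains all sufficiently small currents of both signs, three lower bounds follow for every regularization parameter $\lambda\ge0$, with data whose $C^2$-norm is polynomial in $n$. There can be $2^n-1$ locally optimal controls that are far from globally optimal. Methods that only evaluate the cost and its derivatives need of the order of $2^n$ evaluations. It is NP-hard to tell an almost reachable target from one that every control misses entirely. For such boxes and small $\lambda>0$ we also find data in the unit ball of $C^k$ with at least $\exp(\lambda^{-c})$ locally optimal controls.\\[2mm]
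\textit{Keywords: Vlasov-Poisson equation, optimal control with PDE constraints, local minimizers, universal approximation, computational complexity.}\\[2mm]
MSC Classification: 49J20, 35Q83, 68Q17.
\end{abstract}

\section{Introduction}

A collisionless plasma of one species in an external magnetic field $B=B(t,x)$ is modeled by the Vlasov-Poisson system
\begin{equation}\label{VP}
\begin{cases}
\partial_tf+v\cdot\partial_xf-\partial_x\psi_f\cdot\partial_vf+(v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\mathring f,\\[1mm]
\psi_f(t,x)=\int |x-x'|^{-1}\rho_f(t,x')\dd x',\qquad \rho_f(t,x)=\int f(t,x,v)\dd v.
\end{cases}
\end{equation}
The unknown $f(t,x,v)\ge0$ is the density of particles with position $x\in\RR^3$ and velocity $v\in\RR^3$, and $-\partial_x\psi_f$ is the electric field that they generate. For $B=0$, global classical solutions were obtained by K.~Pfaffelmoser \cite{pfaffelmoser} and by P.-L.~Lions and B.~Perthame \cite{lions-perthame}. P.~Knopf \cite{knopf} developed the theory in which $B$ acts as a control.

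P.~Knopf and J.~Weber \cite{kw} then considered fields $B=\sum_{i=1}^Nu_i(t)m_i(x)$ that are produced by $N$ fixed coils, so that only the currents $u_i$ can be chosen. We are concerned with the smallest case $N=1$, that is, $B=u(t)m(x)$. If $f_u$ denotes the solution of \eqref{VP}, their problem reads
\begin{equation}\label{OP}
\text{Minimize}\quad J(u)=\T(u)+\frac\lambda2\|u\|_{L^2}^2\quad\text{s.t.}\quad a\le u\le b,
\qquad\text{where}\quad \T(u)=\frac12\|f_u(T)-f_d\|_{L^2}^2 .
\end{equation}
We call $\T$ the \emph{tracking term}. They proved that an optimal control exists and bounded its norm. They also derived necessary conditions of first order and sufficient conditions of second order for local optimality. If $T/\lambda$ lies below a threshold that depends on the data, the necessary conditions have only one solution and thus characterize the global optimum.

Here the control is one scalar function of time, and all it does is turn the velocities. One might therefore hope for global information that is valid for all data, such as a bound on the number of local minimizers or a practicable test for global optimality. Two global properties of $\T$ are immediate from \cite{kw}: it is weakly continuous, and it takes values in $[0,1]$ if the data are nonnegative with unit $L^2$-norm. Our main result, Theorem~\ref{MAIN}, shows that up to uniform approximation there are no others:
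\begin{quote}
\emph{For every coil field $m\not\equiv0$, every final time and every box, each weakly continuous functional with values in $[0,1]$ is a uniform limit of such tracking terms.}
\end{quote}
One may even take $f_d=\mathring f$, so that the task is to return the plasma to its initial state. The charge density can be arbitrarily small. Nevertheless the effect is nonlinear: without the self-consistent field, the statement fails for every coil and every nontrivial box (Proposition~\ref{LIN}). As a first consequence we find the best possible a priori bound on optimal controls (Corollary~\ref{OPT}).

The construction is quantitative. If the box contains all sufficiently small currents of both signs, it gives exponentially many spurious local minimizers, an exponential lower bound for black-box methods, and NP-hardness with an almost maximal gap (Theorems~\ref{LOC}, \ref{BB} and~\ref{NP}). These results hold for all $T$ and $\lambda$, with data whose $C^2$-norm grows polynomially. A second construction gives data in the unit ball of $C^k$ with $\exp(\lambda^{-c})$ local minimizers when $\lambda$ is small (Theorem~\ref{BDD}). All of these are worst-case statements, and the exponents are large and not optimized.

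The main construction uses the fact that the force of a flat charged sheet does not depend on the distance from it. A small cloud placed between equally charged sheets therefore feels nothing until one of them passes it. If this happens at time $T-r$, the velocity of the cloud at time $T$ has changed by a multiple of $\max\{r,0\}$. We arrange that $r$ is an affine functional of the path which a particle traces in the field of the coil. Many sheets together then act as a neural network with one hidden layer. The cloud has negligible charge but carries almost all of the $L^2$-norm, so the tracking term reads off the output of this network.

We close with the related work known to us. Tracking problems with more than one global minimizer were constructed by D.~Pighin \cite{pighin} for semilinear elliptic equations. C.~Christof and D.~Hafemeyer \cite{christof} obtained them for general non-affine, weakly continuous control-to-state maps, provided that a desired control may also be chosen. These results do not describe which cost functionals occur. For the one dimensional Vlasov-Poisson system with an electric control, many local minima were observed numerically in \cite{einkemmer,guerra}. Numerical methods for magnetic control are developed in \cite{albi,bartsch}, and hardness results for other control systems can be found in \cite{blondel,bondar}. We are not aware of an earlier characterization of the tracking terms, or of a complexity lower bound, for \eqref{OP}.

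M.~Fliess and H.~Sussmann showed that bilinear systems approximate continuous input-output maps (see \cite{sussmann}). There the system and its dimension are adapted to the map, whereas here the equation and the coil are given and only the data vary. Emulating a neural network to prove that a physical system is universal is a known strategy, used for resistive circuits in \cite{scellier}. The description of a plasma by crossing sheets goes back to J.~Dawson \cite{dawson}. The density argument in Lemma~\ref{DENSE} is standard in the theory of neural networks (cf.~\cite{chen,leshno}), and the adversary argument in Theorem~\ref{BB} is the classical one of \cite{nemirovsky}.

\section{Notation and preliminaries}

Throughout, we fix $T>0$, a source-free field $m\in W^{2,\beta}(\RR^3;\RR^3)$ with $\beta>3$ and $m\not\equiv0$, and functions $a\le0\le b$ in $L^2([0,T])$. In particular, $m$ is Lipschitz continuous. After a translation and a rotation we have
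\[
m(0)=\omega e_3\quad\text{with}\quad\omega>0 .
\]
The plane orthogonal to $e_3$ is identified with $\CC$. Juxtaposition denotes the complex product and a dot denotes the euclidean inner product. We write $r_+=\max\{r,0\}$. The set of admissible controls
\[
\UU=\{u\in L^2([0,T]) : a\le u\le b\text{ a.e.}\}
\]
is compact and metrizable in the weak topology. The space of weakly continuous real functions on $\UU$, with the supremum norm, is denoted by $C_w(\UU)$. As in \cite{kw}, local optimality refers to the $L^2$-norm.

In any dimension $d$, let $\phi$ be the positive multiple of $\exp(-1/(1-|x|^2))\mathbf 1_{\{|x|<1\}}$ with $\int\phi^2=1$. We put
\[
\phi_r(x)=r^{-d/2}\phi(x/r),\qquad \eta_r=\phi_r^2,\qquad \Gamma(r)=\int_\RR\phi(s)\phi(s+r)\dd s .
\]
The dimension will be clear from the argument. The function $\Gamma$ is smooth and even, $\Gamma(0)=1$, and $\Gamma(r)=0$ for $|r|\ge2$. For $0<r<2$ we have $\Gamma'(r)=\int_0^1\phi'(s)\,(\phi(s-r)-\phi(s+r))\dd s<0$. Hence $\Gamma:[0,2]\to[0,1]$ is a homeomorphism.

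\begin{defn}
Nonnegative functions $\mathring f,f_d\in C^2_c(\RR^6)$ are called \textbf{admissible data} if $\|\mathring f\|_{L^p}=\|f_d\|_{L^p}$ for all $p\in[1,\infty]$. They are called \textbf{normalized} if in addition $\|\mathring f\|_{L^2}=1$.
\end{defn}

We use the following facts from \cite{knopf}; see also \cite[Prop.~2.2, Prop.~2.3 and the proof of Thm.~4.1]{kw}.

\begin{prop}\label{BASIC}
For admissible data and $u\in\UU$, system \eqref{VP} has a unique strong solution $f_u\in W^{1,2}(0,T;C_b)\cap C([0,T];C^1_b)$ with compact support. It is constant along the characteristic flow, which preserves Lebesgue measure. If $u_k\rightharpoonup u$ in $\UU$, then $f_{u_k}(T)\rightharpoonup f_u(T)$ in $L^2(\RR^6)$.
\end{prop}

Since the $L^2$-norm is conserved,
\begin{equation}\label{OVERLAP}
\T(u)=\|\mathring f\|_{L^2}^2-\langle f_u(T),f_d\rangle_{L^2}.
\end{equation}
Thus $\T\in C_w(\UU)$ and $J$ is weakly lower semicontinuous. For normalized data we have $0\le\T\le1$.

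In the homogeneous field $u(t)m(0)$, a particle that starts at the origin with velocity $e_1$ follows the plane curve
\[
w_u(t)=\int_0^t\exp\Big(-i\omega\int_0^su(s')\dd s'\Big)\dd s .
\]
The map $u\mapsto w_u$ is continuous from the weak topology of $\UU$ to $C([0,T];\CC)$. It is injective, since $\ddot w_u=-i\omega u\dot w_u$ and $|\dot w_u|=1$.

\begin{defn}
Let $I=\{\pm1,\dots,\pm Q\}$. A \textbf{network} is a functional
\begin{equation}\label{NET}
\N(u)=\sum_{q\in I}\sgn(q)\,\ell_q(u)_+\quad\text{with}\quad \ell_q(u)=c_q+\int_0^T(T-t)\,\alpha_q(t)\cdot w_u(t)\dd t,
\end{equation}
where $c_q\in\RR$ and $\alpha_q\in C^\infty_c(]0,T[;\RR^2)$. It has \textbf{size} at most $\Lambda\ge2$ if $Q$, $|c_q|$ and $\|\alpha_q\|_{C^3_b}$ are at most $\Lambda$ and $\supp\alpha_q\subset[0,T-T/\Lambda]$ for all $q$.
\end{defn}

\begin{lem}\label{DENSE}
The networks are dense in $C_w(\UU)$.
\end{lem}

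\begin{proof}
The functionals $\ell$ of the form occurring in \eqref{NET} make up a linear subspace of $C_w(\UU)$ that contains the constants and separates points. The span of the functions $e^\ell$ is therefore an algebra, and it is dense by the Stone-Weierstrass theorem. On the compact range of $\ell$ we can approximate the exponential by piecewise affine functions. So $e^\ell$ is a uniform limit of linear combinations of $1=1_+$ and of functions $(\ell-c)_+$. Any linear combination of such terms takes the form \eqref{NET} once positive factors are moved inside and zero terms are added.
\end{proof}

\section{The layered initial data and their states}\label{CONSTR}

In this section a network $\N$ of size at most $\Lambda$ and a parameter $h>0$ are given. We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le\Lambda^jY$ with an exponent $j$ that depends only on $T,m,a,b$. In particular, all estimates are uniform in $u\in\UU$. We always assume $h\le\Lambda^{-K}$, where the integer $K$ depends only on $T,m,a,b$ and is increased finitely many times.

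We put $\eps=h^{104}$ and introduce variables $z=(y,\xi,p,\zeta)\in\CC\times\RR\times\CC\times\RR$ by
\begin{equation}\label{SCALE}
x=(\eps^2y,\eps^3\xi),\qquad v=(\eps^2p,\eps^3\zeta),\qquad f(t,x,v)=\eps^{-7}g(t,z).
\end{equation}
This substitution preserves $L^2$-inner products, and $\rho_f=\rho_g:=\int g\dd p\dd\zeta$ at corresponding points. We call $(y,p)$ the transverse variables and $(\xi,\zeta)$ the axial variables.

Fix $\vartheta\in C^\infty(\RR;[0,1])$ with $\vartheta=0$ on $]-\infty,0]$ and $\vartheta=1$ on $[1,\infty[$. For $q\in I$ we define
\begin{gather*}
\chi(y)=\vartheta(2+2T-|y|),\qquad A(\tau)=(1+T)\Lambda^2\,\vartheta\big(1+\tfrac\tau T\big)\,\vartheta\big(2\Lambda(1-\tfrac\tau T)-1\big),\\
S_q(\tau,y)=A(\tau)+\frac{|q|}{4\pi}\,\alpha_q'(\tau)\cdot y,\qquad \tau_q(\xi)=\frac{T-\xi/q}{h},\\
D_q(t)=2\pi\int_\RR A(\tau)\Big(\sgn(q)\sgn(\tau-t)+\sum_{q'\ne q}\sgn(q-q')\Big)\dd\tau,\\
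\xi_q=qT-h^6\Big(qc_q+\int_0^T(T-t)D_q(t)\dd t\Big).
\end{gather*}
The function $A$ is supported in $[-T,T-T/(2\Lambda)]$ and equals $(1+T)\Lambda^2$ on $\supp\alpha_q$. Hence $\chi S_q\ge0$.

\begin{defn}\label{DATUM}
The \textbf{slabs} and the \textbf{sheets} are the functions
\begin{align*}
\mathring g^{\rm sl}_q(z)&=h^6\,\chi(y)\,\eta_1(p+1)\,\frac{S_q(\tau_q(\xi),y)}{|q|h}\,\eta_{h^2}\big(\zeta+q(1-h)\big),\\
\mathring g^{\rm sh}_q(z)&=\frac{h^{24}}{4\pi}\,\chi(y)\,\eta_h(p)\,\eta_{h^7}(\xi-\xi_q)\,\eta_{h^7}(\zeta+q),\qquad q\in I.
\end{align*}
Together they form the \textbf{layers} $\mathring G=\sum_{q\in I}(\mathring g_q^{\rm sl}+\mathring g_q^{\rm sh})$. The \textbf{probe} is
\[
\mathring g^{\rm pr}(z)=\big(1-\|\mathring G\|_{L^2}^2\big)^{1/2}\,\phi_h(y)\,\phi_{h^8}(\xi)\,\phi_{h^{51}}(p)\,\phi_{h^{30}}(\zeta).
\]
The \textbf{layered datum} $\mathring f$ is the function that corresponds to $\mathring g=\mathring G+\mathring g^{\rm pr}$ under \eqref{SCALE}.
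\end{defn}

All supports have radius $O(1)$. The slabs have height $O(h^3)$ and smallest length scale $h^2$, and the sheets have height $O(h^8)$ and smallest length scale $h^7$. Consequently the probe is well defined, and
\begin{equation}\label{SMALL}
\|\mathring G\|_{C^1_b}+\|\mathring G\|_{L^2}\lesssim h,\qquad \|\mathring g^{\rm pr}\|_\infty\lesssim h^{-71}.
\end{equation}

Sheet $q$ travels towards the probe with velocity $-q$ and is due at time $T$. On its way it slowly overtakes the particles of slab $q$, whose transverse motion depends on the control. This brings its arrival forward by $h^6\ell_q(u)$. The slabs never reach the probe. The outcome is as follows.

\begin{prop}\label{KEY}
There is an integer $K\ge1$ depending only on $T,m,a,b$ with the following property. Let $\N$ be a network of size at most $\Lambda$, let $0<h\le\Lambda^{-K}$, and let $f_d=\mathring f$ be the layered datum. Then these data are smooth and normalized, $\|\mathring f\|_{C^2_b}\le h^{-K}$, and for all $u\in\UU$:
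\begin{itemize}
\item[\textnormal{(a)}] $\big|\T(u)-1+\Gamma(\N(u))\big|\le\sqrt h$.
\item[\textnormal{(b)}] $\T(u)=1$ if $|\N(u)|\ge3$.
\item[\textnormal{(c)}] $\supp f_u(t)\subset B_h(0)$ and $\|\rho_{f_u}(t)\|_\infty\le\sqrt h$ for all $t\in[0,T]$.
\end{itemize}
\end{prop}

The rest of this section contains the proof. We fix $u\in\UU$ and write $w=w_u$. In the variables \eqref{SCALE}, the characteristic system of \eqref{VP} is
\begin{equation}\label{CHAR}
\dot y=p,\qquad \dot p=-i\omega up+E_\perp[\rho_g]+r_\perp,\qquad \dot\xi=\zeta,\qquad \dot\zeta=E_\parallel[\rho_g]+r_\parallel,
\end{equation}
where
\[
(E_\perp,E_\parallel)[\rho]=\frac{\eps\,(y,\xi)}{(|y|^2+\eps^2\xi^2)^{3/2}}*\rho
\qquad\text{and}\qquad |r_\perp|+|r_\parallel|\lesssim\eps\,|u(t)|\,|z|^2 .
\]
The remainders come from $u\,v\times(m(x)-m(0))=O(\eps^4|u||z|^2)$. We will compare $E_\parallel$ with the force of flat sheets,
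\[
E_0[\rho](y,\xi)=2\pi\int_\RR\sgn(\xi-\xi')\,\rho(y,\xi')\dd\xi' .
\]

\begin{lem}\label{FIELD}
Let $\rho$ be Lipschitz continuous and supported in $\{|(y,\xi)|\le R\}$. With an absolute constant $C$,
\begin{gather*}
\|E_\parallel[\rho]\|_\infty+\|E_0[\rho]\|_\infty\le CR\,\|\rho\|_\infty,\qquad \|E_\perp[\rho]\|_\infty\le CR\sqrt\eps\,\|\rho\|_\infty,\\
|E_\parallel[\rho]-E_0[\rho]|\le CR^{3/2}\sqrt\eps\,\|\rho\|_{W^{1,\infty}}\quad\text{for }|\xi|\le R .
\end{gather*}
\end{lem}

\begin{proof}
The kernel of $E_\parallel$ is $2\pi\sgn(\xi)P_{\eps|\xi|}(y)$, where $P_s(y)=\frac s{2\pi}(|y|^2+s^2)^{-3/2}$ satisfies $\int P_s\dd y=1$ and $\int P_s\,|y|^{1/2}\dd y=C\sqrt s$. The first identity gives the first estimate. The second identity gives the third estimate, because $|\rho(y',\xi')-\rho(y,\xi')|\le2\|\rho\|_{W^{1,\infty}}|y-y'|^{1/2}$. The kernel of $E_\perp$ is bounded by
\[
\eps\,(|y|^2+\eps^2\xi^2)^{-1}\le\sqrt\eps\,|y|^{-3/2}|\xi|^{-1/2},
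\]
whose integral over any ball of radius $R$ is at most $CR\sqrt\eps$.
\end{proof}

We first omit the probe and study the \textbf{limit system}. Its solution $G$ has initial value $\mathring G$ and is constant along the curves
\begin{equation}\label{LIM}
\dot y=p,\qquad \dot p=-i\omega up,\qquad \dot\xi=\zeta,\qquad \dot\zeta=\bar E(t,y,\xi),\qquad\text{where}\quad\bar E(t)=E_0[\rho_G(t)].
\end{equation}

\begin{lem}\label{EXIST}
The limit system has a continuous solution on $[0,T]$ with support of radius $O(1)$ and $\|G(t)\|_{W^{1,\infty}}\lesssim h$. The force $\bar E(t)$ has Lipschitz constant at most $1$.
\end{lem}

\begin{proof}
Let $\mathcal X$ be the set of continuous functions $E(t,y,\xi)$ with $|E|\le1$ and with Lipschitz constant at most $1$ in $(y,\xi)$. It is complete in the supremum norm. Replace $\bar E$ in \eqref{LIM} by $E\in\mathcal X$. By Gronwall's lemma, the resulting flow and its inverse have Lipschitz constants $O(1)$, and they change by $O(\|E-E'\|_\infty)$ if $E$ is replaced by $E'\in\mathcal X$. By \eqref{SMALL}, the transported function $G_E$ has support of radius $O(1)$ and satisfies
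\[
\|G_E(t)\|_{W^{1,\infty}}\lesssim h,\qquad \|G_E-G_{E'}\|_\infty\lesssim h\,\|E-E'\|_\infty .
\]
The operator $E_0$ commutes with translations. Hence Lemma~\ref{FIELD} shows that $E\mapsto E_0[\rho_{G_E}]$ maps $\mathcal X$ into itself and is a contraction.
\end{proof}

Next we compute the force on the region $\Omega=\{(y,\xi):|y|\le2h,\ |\xi|\le h^7\}$, where the probe will be located. Let
\[
e_u(t)=h^{24}\sum_{q\in I}\sgn(q)\,\mathbf 1_{\{t>T-h^6\ell_q(u)\}} .
\]
Since $\ell_q(u)=O(1)$, we have
\begin{equation}\label{KICK}
\int_0^Te_u\dd t=h^{30}\N(u),\qquad \int_0^T|e_u|\dd t\lesssim h^{30}.
\end{equation}

\begin{lem}\label{FORCE}
It holds that $\displaystyle\int_0^T\sup_{\Omega}|\bar E(t,\cdot)-e_u(t)|\dd t\lesssim h^{31}$.
\end{lem}

\begin{proof}
\textit{Step 1: The charge above a given point.} A particle that starts at $z_0$ has the transverse coordinates $y_0+w(t)p_0$ and $\dot w(t)p_0$ at time $t$. Let $\Xi(t,z_0)$ be its axial position. For fixed $(y_0,p_0)$ the axial flow preserves area, and $p_0\mapsto\dot w(t)p_0$ is a rotation. Hence
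\begin{equation}\label{LAG}
\bar E(t,y,\xi)=2\pi\int\Big[\sgn\big(\xi-\Xi(t,z_0)\big)\,\mathring G(z_0)\Big]_{y_0=y-w(t)p_0}\dd p_0\dd\xi_0\dd\zeta_0 .
\end{equation}
In particular, $|\bar E|\lesssim h^6$ everywhere. We label a particle of slab $q$ by $\tau=\tau_q(\xi_0)\in\supp A$. The bound on $\bar E$ gives
\begin{align}
\Xi(t)&=q(T-t)+qh(t-\tau)+O(h^2)&&\text{in slab }q,\label{SL}\\
\Xi(t)&=q(T-t)+O(h^6),\qquad \dot\Xi(t)=-q+O(h^6)&&\text{in sheet }q.\label{SH}
\end{align}

Now let $|y|\le1$. Since $|p_0|\le2$ and $|w|\le T$, the factor $\chi(y_0)$ in \eqref{LAG} equals $1$. The function $S_q$ is affine in its second argument, and the probability density $\eta_1(p_0+1)$ has mean $-1$. So the particles of slab $q$ enter \eqref{LAG} with the label distribution
\begin{equation}\label{LABEL}
h^6\,S_q\big(\tau,y+w(t)\big)\dd\tau .
\end{equation}
Because $\int\alpha_q'=0$, their total charge is \emph{exactly} $h^6\|A\|_{L^1}$. In the same way, each sheet enters with total charge exactly $h^{24}/(4\pi)$.

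\textit{Step 2: The arrival of the sheets.} Consider a particle of sheet $q$ with $|y|\le2h$ at some time. Since $|p_0|\le h$, it has $y=O(h)$ at all times. We determine the force on it from \eqref{LAG}.

By \eqref{SL} and \eqref{SH}, its axial position relative to a particle of slab $q$ is $qh(\tau-t)+O(h^2)$. This has the sign of $q(\tau-t)$ unless $|\tau-t|\lesssim h$, and the exceptional labels carry charge $O(h^7)$. By \eqref{LABEL} and the identity $\int\sgn(\tau-t)\alpha_q'(\tau)\dd\tau=-2\alpha_q(t)$, slab $q$ exerts the force
\[
2\pi h^6\sgn(q)\int\sgn(\tau-t)A(\tau)\dd\tau-h^6q\,\alpha_q(t)\cdot w(t)+O(h^7).
\]
Relative to a particle of slab $q'\ne q$, the position is $(q-q')(T-t)+O(h)$. This slab therefore exerts the force $2\pi h^6\|A\|_{L^1}\sgn(q-q')$, except during a time interval of length $O(h)$ in which its force is $O(h^6)$. The sheets contribute $O(h^{24})$. Altogether the force equals $h^6(D_q-q\,\alpha_q\cdot w)$, up to an error that is $O(h^7)$ in $L^1([0,T])$.

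We integrate twice, starting from $\Xi(0)=\xi_q+O(h^7)$ and $\dot\Xi(0)=-q+O(h^7)$. By the choice of $\xi_q$ the terms with $D_q$ cancel, and $\Xi(T)=-qh^6\ell_q(u)+O(h^7)$. With \eqref{SH} we obtain
\begin{equation}\label{ARRIVE}
\Xi(t)/q=T-t-h^6\ell_q(u)+O(h^7)\quad\text{for }t\ge T-h,\qquad \Xi(t)/q\ge h/2\quad\text{for }t\le T-h .
\end{equation}

\textit{Step 3: The force on $\Omega$.} By \eqref{SL}, every particle of slab $q$ satisfies
\[
\Xi(t)/q=(1-h)(T-t)+h(T-\tau)+O(h^2)\ge\frac{hT}{4\Lambda}>h^7 .
\]
By Step 1, this slab exerts exactly the force $-2\pi h^6\|A\|_{L^1}\sgn(q)$ on $\Omega$. These forces sum to zero. By \eqref{ARRIVE}, sheet $q$ exerts exactly the force
\[
h^{24}\sgn(q)\Big(\mathbf 1_{\{t>T-h^6\ell_q(u)\}}-\frac12\Big)
\]
on $\Omega$, except during a time interval of length $O(h^7)$ in which its force is at most $h^{24}/2$ in modulus. Summation over $q$ proves the lemma.
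\end{proof}

The force of a single slab is much larger than the signal \eqref{KICK}, so the exact cancellation in Step~3 is essential. The aspect ratio $\eps$ has been chosen so small that enough of this cancellation survives in three dimensions.

\begin{proof}[Proof of Proposition \ref{KEY}]
The layers and the probe are smooth and nonnegative, and their supports are disjoint. Hence the data are normalized. All heights and length scales are fixed powers of $h$, up to factors $O(1)$, which gives the bound on the $C^2_b$-norm. We write the rescaled solution as $g=g^{\rm la}+g^{\rm pr}$, where the two parts are obtained by transporting $\mathring G$ and $\mathring g^{\rm pr}$ along \eqref{CHAR}.

\textit{Step 1: A priori bounds.} Let $t^*\le T$ be the largest time up to which all characteristics starting in $\supp\mathring g$ satisfy $\big||p|-|p_0|\big|\le h^{51}$ and $|\zeta-\zeta_0|\le1$. On $[0,t^*]$ the support of $g$ has radius $O(1)$, and $|p|\le2h^{51}$ on the support of $g^{\rm pr}$. By \eqref{SMALL},
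\begin{equation}\label{DENS}
\|\rho_{g^{\rm la}}\|_\infty\lesssim h,\qquad \|\rho_{g^{\rm pr}}\|_\infty\lesssim h^{-71}h^{102}=h^{31}.
\end{equation}
Since $\sqrt\eps=h^{52}$, Lemma~\ref{FIELD} gives $|E_\parallel[\rho_g]|\lesssim h$ and $|E_\perp[\rho_g]|\lesssim h^{52}$ everywhere. The term $-i\omega up$ does not change $|p|$. So along any characteristic that stays in a ball of radius $O(1)$,
\begin{equation}\label{APRIORI}
\big||p|-|p_0|\big|\lesssim h^{52},\qquad |\zeta-\zeta_0|\lesssim h .
\end{equation}
These bounds are stronger than those defining $t^*$. Hence $t^*=T$, and (c) follows.

\textit{Step 2: Comparison with the limit system.} Choose $R_1=O(1)$ such that $B_{R_1}(0)$ contains the supports of $g(t)$ and $G(t)$ for all $t$. By the global bounds on the forces and a continuity argument, every characteristic of \eqref{CHAR} or \eqref{LIM} that meets this ball stays in $B_R(0)$, where $R=(2+T)(R_1+1)$. Let
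\[
\delta=\sup\big\{|E_\parallel[\rho_g]-\bar E|(t,y,\xi):t\in[0,T],\ |(y,\xi)|\le R\big\}.
\]
Take one characteristic of each system such that both pass through the same point of $B_{R_1}(0)$ at the same time. As $\bar E$ has Lipschitz constant at most $1$, Gronwall's lemma shows that they differ by $O(\delta+h^{52})$ on $[0,T]$. Following them back to time $0$ and using \eqref{SMALL}, we get $\|g^{\rm la}-G\|_\infty\lesssim h(\delta+h^{52})$. Now we decompose
\[
E_\parallel[\rho_g]-\bar E=E_\parallel[\rho_{g^{\rm pr}}]+E_\parallel[\rho_{g^{\rm la}}-\rho_G]+(E_\parallel-E_0)[\rho_G].
\]
Lemma~\ref{FIELD}, Lemma~\ref{EXIST} and \eqref{DENS} yield $\delta\lesssim h^{31}+h(\delta+h^{52})+h^{53}$. Therefore $\delta\lesssim h^{31}$.

\textit{Step 3: The motion of the probe.} Consider a characteristic of \eqref{CHAR} that starts in $\supp\mathring g^{\rm pr}$. By Step~1, $|y-y_0|\lesssim h^{51}$. As long as $(y,\xi)\in\Omega$, Step~2, Lemma~\ref{FORCE} and \eqref{KICK} give
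\[
\zeta(t)=\zeta_0+\int_0^te_u\dd s+O(h^{31})=O(h^{30}),
\]
and thus $|\xi-\xi_0|\lesssim h^{30}$. Since $|y_0|\le h$ and $|\xi_0|\le h^8$, the characteristic never leaves $\Omega$. At time $T$ we have
\begin{equation}\label{PROBE}
\frac{|y-y_0|}{h}+\frac{|\xi-\xi_0|}{h^8}+\frac{\big||p|-|p_0|\big|}{h^{51}}+\Big|\frac{\zeta-\zeta_0}{h^{30}}-\N(u)\Big|\lesssim h .
\end{equation}

\textit{Step 4: The tracking term.} Let $Z$ be the flow of \eqref{CHAR} from time $0$ to time $T$. By \eqref{OVERLAP},
\[
1-\T(u)=\int\mathring g(z_0)\,\mathring g(Z(z_0))\dd z_0 .
\]
On $\supp\mathring g$ we have $\xi_0+T\zeta_0=O(h)$. By \eqref{APRIORI}, all particles therefore end in the region $|\xi|\lesssim h$, whereas $\mathring G$ is supported in $|\xi|\ge T/2$. Moreover, the particles of the layers end with $|\zeta|\ge1/2$, and so they miss the support of the probe. Only the term $\int\mathring g^{\rm pr}(z_0)\,\mathring g^{\rm pr}(Z(z_0))\dd z_0$ remains. As $\phi$ is radial and Lipschitz continuous, \eqref{SMALL} and \eqref{PROBE} show that it equals $\Gamma(\N(u))+O(h)$. This proves (a). If $|\N(u)|\ge3$, all particles of the probe end with $|\zeta|>h^{30}$ and the term vanishes. This proves (b).
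\end{proof}

\section{The optimal control problem}

\subsection{The set of all tracking terms}

We can now state and prove the main result.

\begin{thm}\label{MAIN}
For a functional $\F:\UU\to\RR$ the following items are equivalent:
\begin{itemize}
\item[\textnormal{(i)}] $\F$ is weakly continuous and $0\le\F\le1$.
\item[\textnormal{(ii)}] For every $\delta>0$ there are normalized data $\mathring f,f_d$ such that
\[
\Big|\frac12\|f_u(T)-f_d\|_{L^2}^2-\F(u)\Big|\le\delta\quad\text{for all }u\in\UU .
\]
\end{itemize}
In \textnormal{(ii)} one can also require that $f_d=\mathring f\in C^\infty_c(\RR^6)$, and that $\supp f_u(t)\subset B_\delta(0)$ and $\|\rho_{f_u}(t)\|_\infty\le\delta$ for all $u\in\UU$ and $t\in[0,T]$.
\end{thm}

\begin{proof}
By \eqref{OVERLAP}, tracking terms of normalized data have the properties in (i), and these properties pass to uniform limits. Conversely, suppose that (i) holds. Since $\Gamma:[0,2]\to[0,1]$ is a homeomorphism, we have $\F=1-\Gamma\circ r$ for some $r\in C_w(\UU)$. By Lemma~\ref{DENSE} there is a network $\N$ with $|\Gamma\circ\N-\Gamma\circ r|\le\delta/2$. Now apply Proposition~\ref{KEY} with $h$ sufficiently small.
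\end{proof}

Although the self-consistent field in Theorem~\ref{MAIN} can be arbitrarily weak, it cannot be omitted.

\begin{prop}\label{LIN}
Suppose that $\UU\ne\{0\}$. If the term $\partial_x\psi_f\cdot\partial_vf$ is deleted from \eqref{VP}, then \textnormal{(i)} does not imply \textnormal{(ii)}.
\end{prop}

\begin{proof}
Choose $u^0,u^1\in\UU$ and $t_0$ such that the two controls differ both in $L^2([0,t_0])$ and in $L^2([t_0,T])$. Let $u^{jk}\in\UU$ be equal to $u^j$ before $t_0$ and to $u^k$ afterwards. The linear equation has unitary propagators $U_j$ on $[0,t_0]$ and $V_k$ on $[t_0,T]$. Hence $\sqrt{2\T(u^{jk})}=\|U_j\mathring f-V_k^{-1}f_d\|_{L^2}$, and the triangle inequality gives
\[
\sqrt{\T(u^{11})}\le\sqrt{\T(u^{10})}+\sqrt{\T(u^{00})}+\sqrt{\T(u^{01})}.
\]
This inequality passes to uniform limits. The four controls are distinct, so some weakly continuous $\F:\UU\to[0,1]$ equals $1$ at $u^{11}$ and vanishes at the other three.
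\end{proof}

\subsection{The set of all globally optimal solutions}

For normalized data, \cite[Thm.~4.1]{kw} states that globally optimal controls satisfy $\|\bar u\|_{L^2}\le2/\sqrt\lambda$. The next result shows exactly how far this can be improved.

\begin{cor}\label{OPT}
Let $\lambda>0$, and let $\mathcal O$ be the set of all controls that are globally optimal for some normalized data. Then the closure of $\mathcal O$ in $L^2([0,T])$ is $\{u\in\UU:\|u\|_{L^2}\le\sqrt{2/\lambda}\}$.
\end{cor}

\begin{proof}
Every optimal control satisfies $\frac\lambda2\|\bar u\|_{L^2}^2\le J(0)\le1$. For the converse it suffices to approximate controls $u^*\in\UU$ with $\frac\lambda2\|u^*\|_{L^2}^2<1$, because $\UU$ is convex and contains $0$. We apply Theorem~\ref{MAIN} with $\F_k(u)=\min\{1,k\|w_u-w_{u^*}\|_\infty\}$ and $\delta=1/k$. Let $u_k$ be optimal for the resulting data. Comparison with $u^*$ gives
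\[
\F_k(u_k)+\frac\lambda2\|u_k\|_{L^2}^2\le\frac\lambda2\|u^*\|_{L^2}^2+\frac2k<1\quad\text{for large }k .
\]
Thus $w_{u_k}\to w_{u^*}$ uniformly. Since $u\mapsto w_u$ is a continuous injection on a compact space, it follows that $u_k\rightharpoonup u^*$. The inequality also gives $\limsup\|u_k\|_{L^2}\le\|u^*\|_{L^2}$, so the convergence is strong.
\end{proof}

\subsection{Lower bounds for global optimization}

From now on we assume that
\begin{equation}\label{BOX}
a\le-b_0\quad\text{and}\quad b\ge b_0\quad\text{almost everywhere, for some constant }b_0>0 .
\end{equation}
We first store $n$ bits in a small control. For $j=1,\dots,n$ let
\[
\varphi_j(t)=\phi\Big(\frac{4nt}T-2j\Big),\qquad Y_j(u)=\frac{4n^4}T\int_0^T\varphi_j(t)\,\mathrm{Im}\,w_u(t)\dd t,\qquad Y=(Y_1,\dots,Y_n).
\]

\begin{lem}\label{BITS}
If $n$ is large, then for every $s\in\{0,1\}^n$ there is $u^s\in\UU$ with $Y(u^s)=s$ and $\|u^s\|_\infty\le C/n$. Here $C$ depends only on $T$ and $\omega$.
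\end{lem}

\begin{proof}
Let $\sigma=n^{-3}\sum_js_j\varphi_j$. Then $|\dot\sigma|\le Cn^{-2}$, $|\ddot\sigma|\le Cn^{-1}$, and $\sigma$ vanishes near $0$. The control $u^s=-\omega^{-1}\frac{\mathrm d}{\mathrm dt}\arcsin\dot\sigma$ satisfies the stated bound, and it is admissible by \eqref{BOX}. It has $\mathrm{Im}\,w_{u^s}=\sigma$. Since $\int\varphi_j\varphi_k\dd t=\delta_{jk}T/(4n)$, we obtain $Y(u^s)=s$.
\end{proof}

By an \textbf{$n$-network} we mean a network with $Q\le10n$ in which every $\ell_q$ is a linear combination of $1,Y_1,\dots,Y_n$ with coefficients of modulus at most $20n$. The weight $\alpha$ belonging to $Y_j$ is supported in $]0,3T/4]$ and has $C^3_b$-norm at most $Cn^7$. For large $n$, an $n$-network thus has size at most $\Lambda=n^{10}$. We associate with it the layered datum with $h=\Lambda^{-K}$ and the target $f_d=\mathring f$.

Let $\mathcal D_n$ be the set of these data. They are normalized, supported in the unit ball, and of polynomial size:
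\[
\|\mathring f\|_{C^2_b}\le n^{10K^2}.
\]
In this subsection $\lambda\ge0$ is arbitrary but fixed, and $n\ge n_0$, where $n_0$ is a large number depending only on $T,m,a,b,\lambda$. Proposition~\ref{KEY}(a) and Lemma~\ref{BITS} then give
\begin{equation}\label{VALUE}
J(u)\ge1-\Gamma(\N(u))-\frac1n\quad\text{for all }u\in\UU,\qquad J(u^s)\le1-\Gamma(\N(u^s))+\frac1n .
\end{equation}
We will use the pairwise disjoint, weakly compact sets $W_s=\{u\in\UU:|Y(u)-s|_1\le1/3\}$, where $|\cdot|_1$ is the $\ell^1$-norm. We will also use the functional
\[
\mathcal P(u)=\sum_{j=1}^n\dist\big(Y_j(u),\{0,1\}\big).
\]
It is an $n$-network because $\dist(r,\{0,1\})=(-r)_++r_+-(2r-1)_++(2r-2)_+$.

\begin{thm}\label{LOC}
Assume \eqref{BOX}, and let $\lambda\ge0$ and $n\ge n_0$. There are data in $\mathcal D_n$ with $\min J\le1/n$ for which \eqref{OP} has at least $2^n-1$ locally optimal solutions with $|J-1/2|\le1/n$. Every continuous path in $\UU$ from one of these solutions to another one, or to a global optimum, contains a control with $J\ge1$.
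\end{thm}

\begin{com}
For $\lambda>0$, each of these controls solves the optimality system of \cite{kw}. Since $T/\lambda$ is arbitrary here, the threshold in the uniqueness theorem \cite[Thm.~4.7]{kw} must depend on the data. By Proposition~\ref{KEY}(c), no threshold is valid uniformly under bounds on the $L^2$-norm, the support and the charge density.
\end{com}

\begin{proof}
Let $r_0\in\,]0,2[$ satisfy $\Gamma(r_0)=1/2$. Since $\min\{1,r_+\}=r_+-(r-1)_+$, the functional
\[
\N=9\,\mathcal P+r_0\min\Big\{1,\Big(n-\sum_jY_j\Big)_+\Big\}
\]
is an $n$-network. For $s^*=(1,\dots,1)$ we have $\N(u^{s^*})=0$, so $\min J\le1/n$ by \eqref{VALUE}.

Let $s\ne s^*$. Then $\N(u^s)=r_0$. For $u\in W_s$ and $d=|Y(u)-s|_1$ we have $\N(u)\ge9d+r_0(1-d)\ge r_0$. The functional $J$ attains its minimum over $W_s$, and by \eqref{VALUE} this minimum differs from $1/2$ by at most $1/n$. If $d=1/3$, then $\N(u)\ge3$, and $J(u)\ge1$ by Proposition~\ref{KEY}(b). So a minimizer over $W_s$ has $d<1/3$ and is locally optimal in $\UU$. Every path from it that leaves $W_s$ contains a control with $d=1/3$.
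\end{proof}

A \textbf{black-box method} knows $T,m,a,b,\lambda,n$ and learns about the data only through queries. It adaptively chooses controls $u\in\UU$ and finally outputs a control. Each query is answered by information that is determined by the germ of $J|_\UU$ at $u$. This includes the exact value $J(u)$. It also includes the derivatives $J'(u)$ and $J''(u)$ from \cite[Prop.~4.10]{kw}, because by \eqref{BOX} the convex cone of feasible directions at $u$ spans a dense subspace of $L^2([0,T])$.

\begin{thm}\label{BB}
Assume \eqref{BOX}, and let $\lambda\ge0$ and $n\ge n_0$. For every deterministic or randomized black-box method with at most $M$ queries, there are data in $\mathcal D_n$ with $\min J\le1/n$ for which the output satisfies $J<1$ with probability at most $(M+1)2^{-n}$.
\end{thm}

\begin{com}
The zero control always satisfies $J(0)\le1$. So exponentially many queries are needed to improve at all on the trivial bound.
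\end{com}

\begin{proof}
Let $J^s$ be the cost functional belonging to the $n$-network $9|Y-s|_1$, and let $J^\circ$ belong to the constant network $3$. Then $\min J^s\le1/n$ by \eqref{VALUE}. By Proposition~\ref{KEY}(b), $J^\circ=1+\frac\lambda2\|\cdot\|_{L^2}^2$, and $J^s=J^\circ$ on the relatively open set $\UU\setminus W_s$.

Fix the random choices of the method and run it on $J^\circ$. The queries and the output meet at most $M+1$ of the sets $W_s$. For every other $s$ the run on $J^s$ is identical, and its output satisfies $J^s\ge1$. Averaging over $s$ and over the random choices proves the claim.
\end{proof}

The problem remains hard if the data are known. An $n$-network with integer coefficients is a string of length polynomial in $n$, where $n$ is written in unary. By Definition~\ref{DATUM}, this string specifies the datum as an explicit sum of at most $40n+1$ terms built from fixed cutoff functions. We regard it as the input.

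\begin{thm}\label{NP}
Assume \eqref{BOX} and fix $\lambda\ge0$. For data in $\mathcal D_n$ given in this way, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[\textnormal{(a)}] $\min J\le1/n$.
\item[\textnormal{(b)}] $f_u(T)\,f_d\equiv0$ for every $u\in\UU$, and hence $\min J=1$.
\end{itemize}
\end{thm}

\begin{proof}
We use the NP-completeness of 3-SAT \cite{garey}, the problem of deciding whether a conjunction of clauses with three literals each is satisfiable. We may assume that the variables within a clause are distinct. After adding unused variables, there are $n\ge n_0$ variables and at most $n$ clauses. We identify the literals with the functionals $Y_j$ and $1-Y_j$ and put
\[
\N=3\,\mathcal P+3\sum_{\text{clauses }\mathcal C}\Big(1-\sum_{L\in\mathcal C}L\Big)_+ .
\]
This is an $n$-network with integer coefficients, and it can be written down in polynomial time.

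If $s$ satisfies the formula, then $\N(u^s)=0$, and (a) follows from \eqref{VALUE}. Suppose that the formula is unsatisfiable. Given $u\in\UU$, let $s\in\{0,1\}^n$ be obtained by rounding $Y(u)$. Some clause $\mathcal C$ is false at $s$, and for this clause $\sum_{L\in\mathcal C}L(u)\le|Y(u)-s|_1=\mathcal P(u)$. Hence $\N(u)\ge3$. Proposition~\ref{KEY}(b) and \eqref{OVERLAP} now give (b).
\end{proof}

\begin{com}
Let $\lambda>0$. In the reduction we may assume that $s=0$ does not satisfy the formula. Then $J=1+\frac\lambda2\|\cdot\|_{L^2}^2$ near $u=0$. So the zero control fulfills the necessary conditions and the second-order sufficient condition of \cite[Thm.~4.12]{kw}. It is globally optimal if and only if the formula is unsatisfiable. Deciding whether a control that passes these tests is globally optimal is therefore coNP-hard.
\end{com}

\subsection{Locally optimal solutions for bounded data}

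So far $\lambda$ was fixed and the derivatives of the data were allowed to grow. We now bound the data and let $\lambda$ tend to zero, which is the regime opposite to that of \cite[Thm.~4.7]{kw}. The data in this subsection are not normalized.

\begin{thm}\label{BDD}
Assume \eqref{BOX} and let $k\ge2$ be an integer. There are $c,\lambda_0>0$ depending only on $k,T,m,a,b$ with the following property. For every $\lambda\in\,]0,\lambda_0]$ there are admissible data, supported in the unit ball and of $C^k_b$-norm at most $1$, for which \eqref{OP} has at least $\exp(\lambda^{-c})$ locally optimal solutions.
\end{thm}

\begin{proof}
Let $n$ be large, and let $\ell_1,\dots,\ell_{2n}$ be the functionals $6Y_j$ and $6(Y_j-1)$, written as in \eqref{NET}. In this proof, $O(\cdot)$ hides a power of $n$ whose exponent depends only on $k,T,m,a,b$. We take $h=n^{-K'}$ with $K'$ sufficiently large, and we put $\nu=h^{k+3}$ and $\kappa=\nu^{7k+20}$. The substitution $f(t,x,v)=h^{-15}g(t,h^{-5}x,h^{-5}v)$ preserves $L^2$-inner products. It turns \eqref{VP} into the same system with $m(x)$ replaced by $m(h^5x)$, and we work with this system. Instead of thin layers we use one beam and $2n$ probes.

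\textit{Step 1: The data.} Let $x^q=6Tq\,e_1$. Let $\chi_q$ be translates of a fixed cutoff function, with $\chi_q=1$ on $B_{2T}(x^q)$ and support in $B_{3T}(x^q)$. We define
\[
\Psi(x)=\sum_{q=1}^{2n}\chi_q(x)\int_0^{x_3}\Big(\frac{c_q}T+(T-t)\,\alpha_q(t)\cdot(x-x^q)_\perp\Big)\dd t,\qquad \varrho=\varrho_0+\frac{\Delta\Psi}{4\pi}.
\]
Here $\varrho_0\ge0$ is a smooth cutoff that is radial about $\frac T2e_3$ and equals $\|\Delta\Psi\|_\infty$ on a concentric ball containing all $B_{3T}(x^q)$. Then $\varrho\ge0$, and we can arrange that its $C^k_b$-norm and the radius of its support are $O(1)$. By Newton's theorem, the electric field $E_\varrho$ of $\varrho$ equals $\nabla\Psi$ plus a multiple of $x-\frac T2e_3$ in that ball. With $\gamma_u(t)=(w_u(t),t)$ we obtain
\begin{equation}\label{BEAM}
\int_0^Te_3\cdot E_\varrho\big(x^q+\gamma_u(t)\big)\dd t=\ell_q(u).
\end{equation}

Let $e^q=e_3+O(h^5)$ be the unit vector in the direction of $m(h^5x^q)$, and let $\Pi_q$ be the projection onto its orthogonal complement. We set
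\[
\mathring g=\nu^7\varrho(x)\,\eta_h(v+e_1+e_3)+\kappa\sum_{q=1}^{2n}\phi_{\nu^2}(x-x^q)\,\phi_{\nu^6}(\Pi_qv)\,\phi_{\nu^7}(e^q\cdot v),\qquad f_d(x,v)=\mathring f(x,-v).
\]
The first term is the beam and the others are the probes. In the original variables, their $C^k_b$-norms are $O(\nu^7h^{-18-6k})=O(\nu)$ and $O(\kappa\nu^{-7k-18})=O(\nu^2)$ respectively, and their supports have radius $O(h^5)$. So the data are admissible and satisfy the required bounds.

\textit{Step 2: The electric field.} We have $\|g\|_\infty\lesssim\nu^7h^{-3}\le h^5$. As long as all speeds on $\supp g$ are at most $3$, the electric field is therefore $O(h^5)$. The magnetic field does not change speeds, so this remains true up to time $T$. On sets of radius $O(1)$, the characteristics thus differ by $O(h^5)$ from those of $\dot x=v$, $\dot v=u\,v\times m(0)$.

Under the latter flow the beam has the spatial density $\nu^7(\varrho(x+\gamma_u(t))+O(h))$. The initial beam has Lipschitz constant $O(\nu^7h^{-4})$, so the same formula holds for the true flow. The probes have density $O(\nu^8)$. Hence the electric field equals $\nu^7\big(E_\varrho(x+\gamma_u(t))+O(h)\big)$.

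\textit{Step 3: The probes.} A particle of probe $q$ has speed $O(\nu^6)$. It therefore moves by $O(\nu^6)$ and stays within $O(\nu^2)$ of $x^q$. It follows that $v\times(m(h^5x)-m(h^5x^q))=O(\nu^8)$. Up to time $T$, the quantity $|\Pi_qv|$ thus changes by $O(\nu^7)$. By Step~2 and \eqref{BEAM}, the quantity $e^q\cdot v$ changes by $\nu^7(\ell_q(u)+O(h))$.

The component $v_3$ is close to $-1$ in the beam, close to $1$ in the beam of the target, and close to $0$ in the probes. The probes are even in $v$ and remain spatially separated. So only the overlap of each probe with its own initial state contributes to \eqref{OVERLAP}. As in Step~4 of the proof of Proposition~\ref{KEY}, we obtain
\[
J(u)=\|\mathring f\|_{L^2}^2-\kappa^2\Big(\sum_{j=1}^n\big[\Gamma(6Y_j(u))+\Gamma(6Y_j(u)-6)\big]+O(h)\Big)+\frac\lambda2\|u\|_{L^2}^2 .
\]

\textit{Step 4: Counting.} Suppose that $\lambda\le\kappa^2$, and let $s\in\{0,1\}^n$. The sum over $j$ equals $n$ at $u^s$, and it is at most $n-1$ if $|Y(u)-s|_\infty=1/3$. For large $n$, Lemma~\ref{BITS} shows that $J(u^s)<J(u)$ for all such $u$. A minimizer of $J$ on the weakly compact set $\{u\in\UU:|Y(u)-s|_\infty\le1/3\}$ is therefore locally optimal. These sets are disjoint, so there are at least $2^n$ locally optimal solutions.

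Finally, $\kappa^2=n^{-K''}$ with $K''$ independent of $n$. For small $\lambda$ we choose $n=\lfloor\lambda^{-1/K''}\rfloor$, and the theorem follows with $c=1/(2K'')$.
\end{proof}

\begin{com}
Theorems~\ref{LOC}--\ref{BDD} are also lower bounds for the model with $N$ coils, since the constraints $a_i=b_i=0$ switch off the additional coils. We do not know whether Theorem~\ref{MAIN} extends to several active coils. Our layers need an axis that is the same for all controls.
\end{com}

\end{document}
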